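\documentclass[final,preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}_*}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\ex}{\mathbf E}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\err}{err}

\begin{document}
\begin{frontmatter}
\title{Which Distributions Does the Sequential t-Test Tolerate?\\
A Characterization at Small Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The one-sided sequential t-test rejects when the scale-invariant Bayes factor reaches $1/\alpha$. Its Type-I error guarantee is derived for normal data. We determine all i.i.d.\ distributions under which the error remains of order $\alpha$, without moment or symmetry assumptions. The prior on the effect size $\delta>0$ must have a positive continuous density bounded by a multiple of $(1+\delta)^{-5}$, as the half-normal does. The criterion is a single inequality for the Gaussian smoothings of the distribution. If it fails, the error is at least $\alpha^\gamma$ at small levels, for some $\gamma<1$. If it holds, the error is at most $C\alpha$ at every level, with $C$ depending only on the prior. For distributions with all moments finite, the criterion is equivalent to an error of at most $\alpha$ at all sufficiently small levels. Finally, below one common (non-explicit) level, the error is at most $\alpha$ throughout a nonparametric class of long-tailed and right-skewed distributions. This class includes the Student, Laplace, centred exponential and centred lognormal distributions, and for it the default half-Cauchy prior is covered too.
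\end{abstract}
\end{frontmatter}

\section{The Problem}
We first recall the test. Let $Y,Y_1,Y_2,\ldots$ be i.i.d.\ with an arbitrary distribution $P$ on $\reals$, and put
\[
S_n=\sum_{i\le n}Y_i,\qquad V_n=\sum_{i\le n}Y_i^2,\qquad r_n=\frac{S_n}{\sqrt{nV_n}},
\]
with $r_n=0$ if $V_n=0$. The t-statistic is an increasing function of $r_n$. In the normal model, the scale-invariant likelihood ratio of effect size $\delta$ against effect size $0$, and its mixture under a prior density $w$ on $(0,\infty)$, are
\begin{equation}\label{eq:M}
M_n^\delta=e^{-n\delta^2/2}\ex_{R_n}\!\big[e^{\delta\sqrt n\,r_nR_n}\big],
\qquad M_n=\int_0^\infty M_n^\delta\,w(\delta)\,d\delta,
\end{equation}
where $R_n$ has the $\chi$ distribution with $n$ degrees of freedom \citep{Lai76,Perez24,WangR25}. Note that $M_n$ is increasing in $r_n$, and that $M_n\le1$ if $r_n\le0$. Unless we say otherwise, we assume that
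\begin{equation}\label{eq:prior}
w\text{ is continuous and positive on }(0,\infty),\qquad \sup_{\delta>0}\,(1+\delta)^5w(\delta)<\infty .
\end{equation}
The test at level $\alpha\in(0,1)$ rejects at time $\tau=\inf\{n:M_n\ge1/\alpha\}$. Its rejection probability
\[
\err_P(\alpha)=P(\tau<\infty)
\]
does not change when $P$ is rescaled. We write $\phi,\Phi$ for the standard normal density and distribution function, $\phi_t$ for the $N(0,t)$ density, and $\xi$ for a standard normal variable independent of everything else.

\paragraph{Beyond Normal Data}
\citet{GK26} prove that $(M_n)$ is a supermartingale in the scale-invariant filtration whenever $P$ is normal with mean at most zero, so that $\err_P(\alpha)\le\alpha$. They also show that $M_n^\delta$ can fail to be an e-variable for Rademacher data, and they suggest that the exact form of the density is essential to their argument. Since real data are never exactly normal, we ask: \emph{for which $P$ does the unmodified test retain its Type-I error guarantee?}

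Earlier work answers related questions. At a fixed sample size, \citet{Efron69} and \citet{Benjamini83} study whether Student's test is conservative for symmetric and long-tailed data. \citet{BakirovS06} prove that it is for normal scale mixtures, at two-sided levels up to $0.083$. In the sequential setting, other statistics give exact guarantees under symmetry \citep{Pena04}. Statistics of t-type have asymptotic guarantees under moment conditions when the start of monitoring tends to infinity \citep{WSKR23,Lindon26}. We let monitoring start at $n=1$, and we look for a condition on $P$ that is both necessary and sufficient. It turns out to be the following.

\begin{definition}\label{def:H}
Let $f_t$ be the density of $Y+\sqrt t\,\xi$. We write $P\in\Hs$ if
\begin{equation}\label{eq:crit}
u(x,t):=\frac{x f_t(x)}{\phi(1)}\le1\qquad\text{for all }x,t>0 .
\end{equation}
We call $P\in\Hs$ \emph{critical} if the set of $t$ for which $u(x,t)=1$ at some $x>\sqrt t$ has positive Lebesgue measure.
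\end{definition}

Here $\phi(1)/x$ is the largest value that a centred normal density can take at $x$. The class $\Hs$ is closed under mixing and rescaling.

\begin{example}\label{ex:normal}
For $P=N(0,\sigma^2)$ with $\sigma>0$ we have $u=(x/s)\exp\{(1-x^2/s^2)/2\}$, where $s^2=\sigma^2+t$. So $P$ is in $\Hs$ and is critical, with equality on the curve $x=\sqrt{\sigma^2+t}$. If instead $P$ has an atom at some $x>0$, as the Rademacher distribution does, then $u(x,t)\to\infty$ as $t\to0$, and $P\notin\Hs$.
\end{example}

To connect \eqref{eq:crit} with the test, we give a point $\theta=(x,t)$ the alternative coordinates $\lambda=1/x$ and $v=t/x^2$. Distances are measured in $(\log\lambda,\log v)$, and $d\theta=d\log\lambda\;d\log v=d\log x\;d\log t$. Then $u(\theta)=\ex[\ell_\theta(Y)]$, where
\[
\ell_\theta(y)=\sqrt{e/v}\,\exp\Big(-\frac{(1-\lambda y)^2}{2v}\Big).
\]
For $v<1$, this is the likelihood ratio of some $N(\mu,\sigma^2)$ to $N(0,\mu^2+\sigma^2)$, with effect size $\mu/\sigma=\delta_\theta:=\sqrt{(1-v)/v}$. Such ratios are known to be e-variables for the centred normal family \citep{Simple24}. Thus $N_n^\theta=\prod_{i\le n}\ell_\theta(Y_i)$ is a supermartingale under every $P\in\Hs$.

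When $0<r_n<1$, put $\hat\lambda_n=S_n/V_n$ and $\hat v_n=1-r_n^2$. Completing the square gives
\begin{equation}\label{eq:N}
\log N_n^\theta=-\frac n2\log\hat v_n-\frac n2\Big[\log\frac v{\hat v_n}+\frac{\hat v_n}v-1+\frac{r_n^2}{v}\Big(\frac{\lambda}{\hat\lambda_n}-1\Big)^2\Big],
\end{equation}
so $N_n^\theta$ is maximal at the point $\hat\theta_n$ with coordinates $(\hat\lambda_n,\hat v_n)$. Write $\hat\delta_n=r_n/\sqrt{\hat v_n}$. The following routine estimates are proved in \ref{app:bf}.

\begin{proposition}\label{prop:bf}
As $n\to\infty$, uniformly for $r_n$ in compact subsets of $(0,1)$,
\begin{equation}\label{eq:laplace}
M_n\sim\sqrt{\frac{2\pi}n}\,w(\hat\delta_n)\,\hat v_n^{-n/2}
\sim\sqrt{\frac n{4\pi}}\int_{|\theta-\hat\theta_n|\le n^{-1/3}}\delta_\theta w(\delta_\theta)\,N_n^\theta\,d\theta .
\end{equation}
Moreover, $M_1,\ldots,M_4$ are bounded, and there is a constant $C_0$ such that
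\begin{equation}\label{eq:Mbound}
M_n\le C_0\,n^{-1/2}\,(1-r_n^2)^{-(n-9/2)/2}\qquad(n\ge5,\ r_n\ge0).
\end{equation}
\end{proposition}

\paragraph{The Difficulty}
By \eqref{eq:laplace}, $M_n$ resembles a mixture of supermartingales. But the mixing measure is infinite in the scale direction, and it carries a growing factor $\sqrt n$. Ville's inequality therefore does not apply. Self-normalized large deviation theory \citep{Shao97} gives the exponential rate of $P(r_n\ge r)$ for fixed $P$ and $r$, and could be used to arrive at \eqref{eq:crit}. It does not see the factor $\sqrt n$, nor the late times at which the rejection threshold for $r_n$ tends to zero. The sharp error approximations of \citet{Woodroofe82} and \citet{Lalley83}, from which we borrow the change of measure and the treatment of the overshoot, concern fixed regular parametric models.

Since $\ex[N_n^\theta]=u(\theta)^n$, cancelling $\sqrt n$ requires integrals of $u^n$ to be of order $n^{-1/2}$. Our only assumption is $u\le1$, which seems to allow $u$ to stay near $1$ on a large set. The key observation is that the heat equation forbids this.

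\section{The Solution}
The observation takes the following form.

\begin{lemma}\label{lem:thin}
There is a universal constant $C$ such that, for all $P\in\Hs$, $t>0$, $X\ge1/2$ and real $m\ge1$,
\[
\frac1{\sqrt t}\int_{X\sqrt t}^{(X+1)\sqrt t}u(x,t)^m\,dx\le\frac{CX^3}{\sqrt m}.
\]
\end{lemma}

By a \emph{scaling limit} of a class $\cP$ we mean a weak limit, on $[-\infty,\infty]$, of rescaled members of $\cP$. We define $u$ and criticality for such limits by setting $\ell_\theta(\pm\infty)=0$.

\begin{theorem}\label{thm:main}
Let the data be i.i.d.\ and let the prior satisfy \eqref{eq:prior}.
\begin{enumerate}
\item[(a)] If $P\notin\Hs$, there is a $\gamma<1$ such that $\err_P(\alpha)\ge\alpha^\gamma$ for all sufficiently small $\alpha$.
\item[(b)] There is a constant $C$, depending only on $w$, such that $\err_P(\alpha)\le C\alpha$ for all $P\in\Hs$ and all $\alpha\in(0,1)$.
\item[(c)] If $P\in\Hs$ is not critical, then $\err_P(\alpha)/\alpha\to0$ as $\alpha\to0$.
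\item[(d)] If $\cP\subseteq\Hs$ and every critical scaling limit of $\cP$ is a centred normal distribution, there is an $\alpha_0>0$ such that $\err_P(\alpha)\le\alpha$ for all $P\in\cP$ and all $\alpha\le\alpha_0$.
\end{enumerate}
\end{theorem}

In \ref{app:critical} we show that a critical distribution with all moments finite is a centred normal. Together with (a), (c) and Ville's inequality for normal data, this gives:

\begin{corollary}\label{cor:iff}
Assume \eqref{eq:prior}, and let $P$ have all moments finite. Then $\err_P(\alpha)\le\alpha$ for all sufficiently small $\alpha$ if and only if $P\in\Hs$.
\end{corollary}

Part (d) applies to a large class without any moment assumption on its symmetric members. Following \citet{Benjamini83}, call $Y$ \emph{long-tailed with centre $\mu$} if it is distributed as $\mu+\psi(\xi)$, where $\psi$ is odd and $\psi(z)/z$ is nonnegative and nondecreasing on $z>0$. In the spirit of \citet{Zwet64}, call $Y$ \emph{right-skewed} if it is distributed as a convex function of a standard normal vector.

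\begin{theorem}\label{thm:class}
Let $w$ be continuous and positive on $(0,\infty)$, with $(1+\delta)^2w(\delta)$ bounded. There is an $\alpha_0>0$, depending only on $w$, such that
\[
\err_P(\alpha)\le\alpha\qquad\text{for all }\alpha\le\alpha_0
\]
whenever $P$ is a mixture of long-tailed distributions with centre at most $0$ and right-skewed distributions with mean at most $0$.
\end{theorem}

The weaker tail condition admits the one-sided version of the default Cauchy prior of \citet{Rouder09}. The proof is in \ref{app:class}.

\begin{example}
Theorem~\ref{thm:class} covers all normal scale mixtures with centre at most $0$, among them the Student, Cauchy, Laplace, logistic, symmetric stable and contaminated normal distributions. It also covers the exponential, $\chi^2$, half-normal, lognormal and finite-mean Pareto distributions, shifted to have mean at most $0$.

In the other direction, let $P$ have mean $0$. If its third moment is finite and negative, or if its third moment is zero and its excess kurtosis is negative, then $P\notin\Hs$ by \eqref{eq:hermite} below. So for centred uniform data, or for the mirror image of centred exponential data, the error exceeds $\alpha$ by a power of $1/\alpha$ at small levels.
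\end{example}

We turn to the proofs. Below, $C$ and $c$ are positive constants that depend at most on $w$ and may change from line to line. We put $a=\log(1/\alpha)$. Under $Q_\theta$, with expectation $\ex_\theta$, the data are i.i.d.\ with distribution $\ell_\theta(y)P(dy)/u(\theta)$.

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
By rescaling we may take $t=1$. We first show that all derivatives of $u$ up to order three are universally bounded on $\{x\ge1/4,\ 1/2\le t\le2\}$. Write $f_t=\phi_{t-1/4}*f_{1/4}$ and differentiate the kernel. On $y\ge x/2$ we have $f_{1/4}(y)\le2\phi(1)/x$. On $y<x/2$, the differentiated kernel at $x-y$ is $O(1/x)$. Hence $f_t(x)$ and its derivatives are $O(1/x)$, which proves the claim.

The heat equation $\partial_tf=\frac12\partial_x^2f$ gives
\begin{equation}\label{eq:pde}
u_{xx}=2u_t+\frac{2u_x}x-\frac{2u}{x^2}.
\end{equation}
Let $A_\varepsilon=\{x\in[X,X+1]:u(x,1)\ge1-\varepsilon\}$, with $\varepsilon\le1/16$. Starting from $(x,1)$ with $x\in A_\varepsilon$, take a step of length $\sqrt\varepsilon$ along the gradient. Since $u\le1$, Taylor's formula shows that $|\nabla u(x,1)|\le C\sqrt\varepsilon$. If $\varepsilon\le cX^{-4}$ with $c$ small enough, the last term of \eqref{eq:pde} dominates, and $u_{xx}\le-1/(18X^2)$ on $A_\varepsilon$.

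As $u_{xxx}$ is bounded, we can cut $[X,X+1]$ into at most $CX^2$ intervals so that $u_{xx}\le-1/(36X^2)$ on each interval that meets $A_\varepsilon$. Within such an interval, concavity and $u\le1$ limit the length of $A_\varepsilon$ to $CX\sqrt\varepsilon$. Therefore
\[
|A_\varepsilon|\le CX^3\sqrt\varepsilon .
\]
For larger $\varepsilon$ this bound is trivial after enlarging $C$. Finally,
\[
\int_X^{X+1}u^m\,dx=\int_0^1m(1-\varepsilon)^{m-1}|A_\varepsilon|\,d\varepsilon\le CX^3m^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\theta$ with $u(\theta)>1$. The distribution of $Y$ under $Q_\theta$ has all moments, and its Kullback--Leibler divergence $K$ from $P$ satisfies
\[
0\le K=\ex_\theta[\log\ell_\theta(Y)]-\log u(\theta)<-\tfrac12\log\ex_\theta[(1-\lambda Y)^2].
\]
The last step maximizes $1-\log v-\ex_\theta[(1-\lambda Y)^2]/v$ over the two explicit occurrences of $v$. It follows that $r:=\ex_\theta[Y]/\ex_\theta[Y^2]^{1/2}$ is positive, and that $1-r^2\le\ex_\theta[(1-\lambda Y)^2]<e^{-2K}$.

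Choose $K<K'<I<-\frac12\log(1-r^2)$. Under $Q_\theta$ we have $r_n\to r$. By \eqref{eq:laplace} and monotonicity in $r_n$, with $Q_\theta$-probability tending to one we have $M_n\ge e^{nI}$, while the likelihood ratio of $Q_\theta$ to $P$ is at most $e^{nK'}$. Hence $P(M_n\ge e^{nI})\ge e^{-nK'}/2$ for large $n$. Taking $n=\lceil a/I\rceil$ proves the claim for any $\gamma\in(K'/I,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Step 1: summing over scales.} Define
\[
g(\theta)=\ex[\lambda^2Y^2\ell_\theta(Y)],\qquad G(\Lambda)=\ex[\min(1,\Lambda^2Y^2)],
\]
with $G(\infty)=P(Y\ne0)$. For $\lambda=1$ and $v\le4$, both $\sup_{|y|\le1/2}\ell_\theta(y)$ and $\int|y|\ell_\theta(y)\,dy$ are bounded. Substituting $y=\lambda Y$ therefore gives
\begin{equation}\label{eq:g}
\int_0^\Lambda g(\theta)\,\frac{d\lambda}\lambda\le C\,G(\Lambda)\qquad\text{for each fixed }v\le4 .
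\end{equation}
We claim that for $\bar v\le2$, $\Lambda\le\infty$ and $m\ge1$,
\begin{equation}\label{eq:weighted}
\int_{v\le\bar v,\ \lambda\le\Lambda}v^{7/4}g\,u^m\,d\theta\le C\,m^{-1/2}\,\bar v^{1/4}\,G(\Lambda).
\end{equation}
For fixed $t$, the domain is a half-line in $x$. Cut it into intervals of length $\sqrt t$. Within one interval, $x$ and $v$ vary by bounded factors. Any two of its points also satisfy $g(x',t)\le Cg(x,2t)$, because $\phi_t(x'-y)\le C\phi_{2t}(x-y)$. Lemma~\ref{lem:thin}, with $X\le v^{-1/2}$, thus bounds the left side of \eqref{eq:weighted} by $Cm^{-1/2}\int v^{1/4}g(x,2t)\,d\theta$ over the same domain. Now apply \eqref{eq:g} and integrate over $v$.

\emph{Step 2: one dyadic block of times.} We may assume that $a$ is large, so that $\tau\ge5$. Let $m\ge4$ be a power of two and put $b=a+\log m$. For $n\in[m,2m)$ with $n\ge5$, define $v_n$ and $z_n>0$ by
\[
C_0\,n^{-1/2}v_n^{-(n-9/2)/2}=1/\alpha,\qquad z_n^2=n(1-v_n).
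\]
Then $\log(1/v_n)$ is within constant factors of $b/m$. Also $z_n\ge1$, and $z_n^2$ is within constant factors of $\min(m,b)$.

Suppose $\tau=n$. By \eqref{eq:Mbound}, $S_n\ge z_n\sqrt{V_n}>0$. Put $\lambda^*=z_n/\sqrt{V_n}$ and consider the box
\[
B=\Big\{\theta:\ |\log(v/v_n)|\le n^{-1/2},\quad 0\le1-\lambda/\lambda^*\le\frac{\sqrt{v_n}}{2z_n}\Big\}.
\]
Its measure is at least $\sqrt{v_n}/(z_n\sqrt n)$. For $\theta\in B$ we have $\lambda^2V_n\ge z_n^2/4$ and
\[
\sum_{i\le n}(1-\lambda Y_i)^2\le nv_n+z_n^2(1-\lambda/\lambda^*)^2\le(n+\tfrac14)v_n .
\]
So $N_n^\theta\ge c\,v_n^{-n/2}\ge c\sqrt n\,v_n^{-9/4}/\alpha$ on $B$, and
\begin{equation}\label{eq:box}
\int_Bv^{7/4}\lambda^2V_\tau N_\tau^\theta\,d\theta\ \ge\ c\sqrt{\min(m,b)}\,/\alpha .
\end{equation}
Throughout $B$ we have $v\le\bar v:=2e^{-cb/m}$. On the other hand, for fixed $\theta$, changing measure and using $u\le1$ gives
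\[
\ex[\lambda^2V_\tau N_\tau^\theta;\ m\le\tau<2m]\le u^m\ex_\theta[\lambda^2V_{2m}]=2m\,g\,u^{m-1}.
\]
Combining this with \eqref{eq:box} and \eqref{eq:weighted}, we obtain for every $\Lambda$
\begin{equation}\label{eq:block0}
P(m\le\tau<2m,\ \lambda^*\le\Lambda)\le C\alpha\sqrt{\frac m{\min(m,b)}}\;e^{-cb/m}\,G(\Lambda).
\end{equation}

Let $C_1$ be a constant with $z_n^2\le C_1b$. Choose $\Lambda$ so that $G(\Lambda)=(2C_1+4)b/m$, or take $\Lambda=\infty$ if there is no finite solution. If $\lambda^*>\Lambda$, then $\Lambda^2V_m\le C_1b$. This event has probability at most
\[
e^{C_1b}\ex[e^{-\Lambda^2Y^2}]^m\le e^{C_1b-mG(\Lambda)/2}=e^{-2b}.
\]
In both cases $G(\Lambda)\le C\min(m,b)/m$, and so
\begin{equation}\label{eq:block}
P(m\le\tau<2m)\le C\alpha\sqrt{b/m}\;e^{-cb/m}+\alpha^2/m^2 .
\end{equation}

\emph{Step 3: summing over blocks.} Doubling $m$ multiplies $b/m$ by a factor between $1/2$ and $3/4$. Summing \eqref{eq:block} therefore proves (b). It also shows that
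\begin{equation}\label{eq:window}
P(\tau<\infty,\ \tau\notin[a/L,La])\le\alpha\,(\epsilon_L+\alpha),
\end{equation}
where $\epsilon_L\to0$ as $L\to\infty$, and $\epsilon_L$ depends on neither $P\in\Hs$ nor $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and (d)]
Fix $L$, on which constants may now depend. Take sequences $\alpha_j\to0$ and $P_j\in\Hs$, and let
\[
p_j=P_j(a/L\le\tau\le La)/\alpha_j .
\]
We suppress the index $j$ where convenient. We will show two things.
\begin{enumerate}
\item[(i)] If $\{P_j\}$ has no critical scaling limit, then $p_j\to0$.
\item[(ii)] If all its critical scaling limits are centred normals, then $\limsup p_j\le1-c_0$, where $c_0>0$ depends only on $w$ and not on $L$.
\end{enumerate}
With \eqref{eq:window}, (ii) gives
\begin{equation}\label{eq:strict}
\limsup_{\alpha\to0}\ \sup_{P\in\cP}\ \err_P(\alpha)/\alpha\le1-c_0,
\end{equation}
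which proves (d). Likewise (i) gives (c). Indeed, a scaling limit of a single $P$ is either a rescaling of $P$ or is carried by $\{0,\pm\infty\}$, and in the latter case $u\le\ell_\theta(0)<1$ for $v<1$. In proving (i) and (ii) we may pass to subsequences.

\emph{Step 1: change of measure.} Suppose $\tau=n\in[a/L,La]$. By \eqref{eq:Mbound}, $r_n$ is bounded away from $0$. Since $M_{n-1}<e^{Ln}$, \eqref{eq:laplace} and monotonicity show that $r_{n-1}$ is bounded away from $1$. The Cauchy--Schwarz inequality gives $r_n^2\le\max(r_{n-1},0)^2+1/n$. Thus $r_{n-1}$ and $r_n$ lie in a fixed compact subset of $(0,1)$. Applying \eqref{eq:laplace} to $M_{n-1}<e^a\le M_n$ yields $\frac n2\log(1/\hat v_n)=a+O(\log a)$.

Put $H=1/(\alpha M_\tau)\le1$, $n_\theta=2a/\log(1/v)$ and
\[
A_\theta=\{a/L\le\tau\le La,\ |\hat\theta_\tau-\theta|\le\tau^{-1/3}\}.
\]
The event $A_\theta$ is empty unless $\theta$ lies in a fixed strip $\Theta=\{v_-\le v\le v_+\}$ with $0<v_-<v_+<1$. On $A_\theta$ we have $\tau\sim n_\theta$ uniformly. Since $p_j=\ex[HM_\tau;\,a/L\le\tau\le La]$, \eqref{eq:laplace} and a change of measure give
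\begin{equation}\label{eq:main}
p_j\le(1+o(1))\int_\Theta\sqrt{\frac{n_\theta}{4\pi}}\;\delta_\theta w(\delta_\theta)\;u(\theta)^{(1-o(1))n_\theta}\,\ex_\theta[H;A_\theta]\,d\theta .
\end{equation}

\emph{Step 2: only boundedly many scales matter.} On $\Theta$, $\ell_\theta(0)$ is bounded away from $1$. So there are $\varepsilon>0$ and $D>1$ such that $\ell_\theta(y)\le1-2\varepsilon$ unless $1/D\le\lambda y\le D$. As $\ell_\theta$ is bounded,
\begin{equation}\label{eq:mass}
u(\theta)>1-\varepsilon\quad\Longrightarrow\quad P(1/D\le\lambda Y\le D)\ge c .
\end{equation}
The values of $\log\lambda$ with the latter property are covered by a bounded number of unit intervals. The rest of $\Theta$ is negligible. Indeed, $A_\theta$ implies $\lambda^2V_{\lfloor La\rfloor}\ge ca$, so $Q_\theta(A_\theta)\le Cg/u$ by Markov's inequality. Since $\int_\Theta g\,d\theta\le C$ by \eqref{eq:g}, the set $\{u\le1-\varepsilon\}$ contributes $O(\sqrt a\,e^{-ca})$ to \eqref{eq:main}.

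For each of these unit intervals, rescale $P_j$ so that the interval becomes $[0,1]$, and extract a weak limit on $[-\infty,\infty]$. Then $u$ and its derivatives converge locally uniformly to those of the limit. We integrate \eqref{eq:main} over $\log x$ first and over $\log t$ second. On any compact set of $\theta$, the inner integrals are uniformly bounded by Lemma~\ref{lem:thin}.

If the limit is not critical, then for almost every $t$ the limiting $u$ is less than $1$ on the relevant compact range of $x$, and the inner integral tends to $0$. By dominated convergence, that interval contributes $o(1)$. This proves (i). It also proves (ii), unless one of the limits is $N(0,\sigma^2)$ with $\sigma>0$.

\emph{Step 3: a normal limit.} Rescale so that $P_j\to N(0,\sigma^2)$ weakly. By \eqref{eq:mass}, the whole set $\Theta\cap\{u>1-\varepsilon\}$ eventually lies in one fixed compact set. Fix $t$ and let $\theta_*=(\sqrt{\sigma^2+t},\,t)$, so that $\delta_{\theta_*}=\sigma/\sqrt t$.

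By Example~\ref{ex:normal}, the limit of $\log u(\cdot,t)$ is negative except at $\theta_*$, where its second derivative in $\log x$ is $-2$. The inner integral therefore concentrates at $\theta_*$. Given $\kappa\in(0,1)$, on a small neighbourhood of $\theta_*$ and for large $j$, the function $\log u$ is nonpositive with second derivative at most $-2\kappa$. Over that neighbourhood, $\int u^n\,d\log x\le\sqrt{\pi/(\kappa n)}$ for every $n$.

In Step 4 we find a universal $c_1>0$ such that
\begin{equation}\label{eq:over}
\limsup_j\ex_{\theta_j}[H;A_{\theta_j}]\le1-c_1
\quad\text{whenever }\theta_j\to\theta_*\text{ and }1\le\delta_{\theta_*}\le2 .
\end{equation}
So the upper limit of the inner integral is at most $\frac12\delta w(\delta)(1-c_1\mathbf 1_{[1,2]}(\delta))$, evaluated at $\delta=\sigma/\sqrt t$. We have $\frac12\,d\log t=|d\delta|/\delta$. The reverse Fatou lemma now gives (ii), with $c_0=c_1\int_1^2w(\delta)\,d\delta$.

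\emph{Step 4: the overshoot.} It remains to prove \eqref{eq:over}. The distribution of $Y$ under $Q_{\theta_j}$ converges, with all its moments, to $\ell_{\theta_*}\cdot N(0,\sigma^2)$. This is a normal distribution with effect size $\delta_{\theta_*}$, under which $\hat\theta_n\to\theta_*$. Kolmogorov's maximal inequality, applied over dyadic blocks, shows that $\sup_{n\ge a/(2L)}|\hat\theta_n-\theta_*|\to0$ in $Q_{\theta_j}$-probability. By \eqref{eq:laplace}, and because $\hat\theta_n$ maximizes $N_n^\theta$, we have uniformly over these $n$
\[
\log\ell_{\hat\theta_n}(Y_{n+1})-o_p(1)\le\log\frac{M_{n+1}}{M_n}\le\log\ell_{\hat\theta_{n+1}}(Y_{n+1})+o_p(1).
\]
Since $\log\ell_{\theta_*}\le\frac12(1+\log5)<2$, all these increments are below $2$ with probability tending to one.

Let $\tau'$ be the first $n\ge a/(2L)$ with $\log M_n\ge a-2$. On $A_{\theta_j}$, up to an event of vanishing probability, $\tau'<\tau$. For each fixed $i$,
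\[
\log M_{\tau'+i}=\log M_{\tau'}+\Sigma_i+o_p(1),\qquad\Sigma_i=\sum_{l=1}^i\log\ell_{\theta_*}(Y_{\tau'+l}).
\]
The walk $(\Sigma_i)$ is independent of the data up to $\tau'$. It converges in distribution to a walk whose steps have a continuous distribution with positive mean. Uniformly in $\delta_{\theta_*}\in[1,2]$, we can choose $k$, and then $\eta>0$, so that the limiting walk satisfies
\[
\Pr(\Sigma_k\le3)\le\tfrac14,\qquad\sup_s\Pr(|\Sigma_i-s|\le\eta)\le\tfrac1{4k}\quad(1\le i\le k).
\]
If $H\ge e^{-\eta}$, then either $\tau>\tau'+k$, or $\log M_{\tau'+i}\in[a,a+\eta]$ for some $1\le i\le k$. Hence $\limsup Q_{\theta_j}(A_{\theta_j},\,H\ge e^{-\eta})\le1/2$, and \eqref{eq:over} holds with $c_1=(1-e^{-\eta})/2$.
\end{proof}

\section{Further Discussion and Future Work}
\paragraph{Two-Sided Tests}
Under the symmetric prior $w(|\delta|)/2$, the Bayes factor is the average of $M_n$ computed from $(Y_i)$ and from $(-Y_i)$. One of these two is at most $1$. So the two-sided test rejects if either one-sided test rejects at level $\alpha/2$, and only if one of them rejects at level $\alpha/(2-\alpha)$. Under \eqref{eq:prior}, its error is therefore $O(\alpha)$ exactly when both $P$ and its mirror image lie in $\Hs$. By the margin in \eqref{eq:strict}, it has level $\alpha$ for small $\alpha$, uniformly over mixtures of long-tailed distributions with centre $0$. Equivalently, the associated confidence sequence for the centre has its nominal coverage.

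\paragraph{Some Restriction on the Level is Necessary}
Let $Y_i=e^{K\zeta_i}\xi_i$, with all $\zeta_i,\xi_i$ independent standard normal and $K$ large. With probability close to $5/8$, either $r_1=1$ or $r_2$ is close to $1/\sqrt2$. At these values, $M_1^1=2\Phi(1)>1.68$ and $M_2^1=e^{-1}(1+\sqrt{2\pi e}\,\Phi(1))>1.646$, and both exceed $1/0.61$. For a prior concentrated near $\delta=1$ we get $\err_P(0.61)>0.61$. Thus Theorem~\ref{thm:class} cannot hold for all levels.

\paragraph{Future Work}
We obtain $\alpha_0$ by compactness and have not evaluated $C$. The main open question is whether Theorem~\ref{thm:class} holds at conventional levels such as $0.05$, and for point priors. We also do not know whether non-normal critical distributions exist. They are the only distributions for which Theorem~\ref{thm:main} leaves validity at small levels undecided. Finally, it is natural to ask whether the sequential Hotelling test tolerates exactly those distributions whose one-dimensional projections all lie in $\Hs$.

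\newpage
\appendix

\section{Estimates for the Bayes Factor}\label{app:bf}
\begin{proof}[Proof of Proposition~\ref{prop:bf}]
Set $w=0$ on $(-\infty,0]$. Complete the square in $\delta$ in \eqref{eq:M}, and absorb the resulting factor $e^{r_n^2R_n^2/2}$ into the $\chi$ density. For $0\le r_n<1$ this gives
\[
M_n=\sqrt{2\pi/n}\;\hat v_n^{-n/2}\,\ex_{R_n,\xi}[w(\Delta)],\qquad\Delta=(\hat\delta_nR_n+\xi)/\sqrt n .
\]
Since $R_n/\sqrt n\to1$ in probability, and $w$ is bounded, continuous and positive, the first relation in \eqref{eq:laplace} follows.

Near $\hat\theta_n$, the bracket in \eqref{eq:N} is asymptotic to $\frac12\log^2(v/\hat v_n)+\hat\delta_n^2\log^2(\lambda/\hat\lambda_n)$. By Laplace's method, the integral of $N_n^\theta$ over the indicated ball is asymptotic to $\hat v_n^{-n/2}\sqrt{4\pi/n}\,\sqrt{2\pi/n}\,/\hat\delta_n$. This gives the second relation.

For \eqref{eq:Mbound}, use $w(\Delta)\le C(1+|\Delta|)^{-9/2}$ together with
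\[
(1+|\Delta|)(1+|\xi|)\ge1+\hat\delta_nR_n/\sqrt n\ge\hat v_n^{-1/2}\min(1,R_n/\sqrt n)
\]
and $\sup_{n\ge5}\ex[(R_n/\sqrt n)^{-9/2}]<\infty$. For $n\le4$, setting $r_n=1$ in \eqref{eq:M} shows that $M_n^\delta\le C(1+\delta)^3$, which is integrable against $w$.
\end{proof}

\section{Critical Distributions}\label{app:critical}
Let $\He_j$ be the Hermite polynomials, defined by $e^{zy-y^2/2}=\sum_j\He_j(z)y^j/j!$. Suppose that $\ex|Y|^j<\infty$, that the first $j-1$ moments of $P$ are those of $N(0,\sigma^2)$, and that its $j$-th moment exceeds the normal one by $d\ne0$. Let $u_0$ be the function $u$ of that normal distribution. Expanding $\ell_\theta(Y)$ in powers of $\lambda Y$ gives
\begin{equation}\label{eq:hermite}
u(\theta)-u_0(\theta)=\frac{\lambda^j}{j!}\big(d\,\He_j(1)+o(1)\big)\qquad\text{as }\lambda\to0,\ v\to1 .
\end{equation}
Along the curve $u_0=1$ we have $\lambda\to0$ and $v\to1$ as $t\to\infty$. So $P\in\Hs$ requires $d\,\He_j(1)\le0$. Since $\He_3(1)=\He_4(1)=-2$, this rules out $d<0$ for $j=3$ and for $j=4$.

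\begin{proposition}
If $P\in\Hs$ is critical and has all moments finite, then $P$ is a centred normal distribution.
\end{proposition}
\begin{proof}
Let $Z=\{u=1\}$. At each point of $Z$ we have $\nabla u=0$, and hence $u_{xx}=-2/x^2$ by \eqref{eq:pde}. By the implicit function theorem, $Z$ is locally contained in the graph of an analytic function $x=\zeta(t)$. As $u(\zeta(t),t)$ is analytic, $Z$ coincides with this graph near any of its non-isolated points. Such a point exists because $Z$ is uncountable.

Continue $\zeta$ within $Z$ to a maximal interval $[t_0,T)$. From $u\le\sqrt e\,x/\sqrt t$ we get $\zeta(t)\ge\sqrt{t/e}$. Suppose $T<\infty$. A finite limit point of $\zeta$ at $T$ would give a non-isolated point of $Z$, through which the graph continues. So $\zeta(t)\to\infty$, and every large $x$ equals $\zeta(t)$ for some $t\in[T/2,T)$. But then $f_T(x)\ge f_t(x)/\sqrt2=\phi(1)/(\sqrt2\,x)$, which is not integrable. Thus $T=\infty$, and $\lambda\to0$ along the graph. For every $\varepsilon\in(0,1)$ we have there
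\[
1=u\le\sqrt{e/v}\;e^{-(1-\varepsilon)^2/(2v)}+\sqrt{e/t}\;x\,P(|Y|>\varepsilon x).
\]
The last term vanishes as $t\to\infty$, which forces $v\to1$.

Let $\sigma^2=\ex[Y^2]$, which is positive because $P$ is critical. If $P\ne N(0,\sigma^2)$, their moments first differ at some order $j\ne2$. We have $u-u_0\ge0$ along the graph of $\zeta$, and $u-u_0\le0$ along the curve $u_0=1$. So \eqref{eq:hermite} gives $\He_j(1)=0$. This is impossible. Indeed $\He_1(1)=1$, and for $j\ge3$,
\[
\He_j(1)=1+\sum_{1\le k\le j/2}\frac{j(j-1)\cdots(j-k+1)}{(-2)^k}\binom{j-k}k .
\]
Each term of the sum is an integer divisible by every odd prime factor of $j(j-1)$, and such a prime exists.
\end{proof}

\section{Long Tails and Right Skew}\label{app:class}
Here we prove Theorem~\ref{thm:class}. Let $F_t$ be the distribution function of $Y+\sqrt t\,\xi$, and put $h_t=\Phi^{-1}\circ F_t$. Let $\cL$ be the scale-invariant class of distributions for which $h_t(x)/x$ is nonincreasing on $x>0$, for every $t>0$. For these, $0<xh_t'(x)\le h_t(x)$, and therefore
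\begin{equation}\label{eq:L}
xf_t(x)=xh_t'(x)\,\phi(h_t(x))\le h_t(x)\,\phi(h_t(x))\le\phi(1).
\end{equation}
So all mixtures of members of $\cL$ lie in $\Hs$. The class $\cL$ is closed under shifts to the left: for $s\ge0$, $h_t(x+s)/x$ is the product of the positive nonincreasing functions $h_t(x+s)/(x+s)$ and $(x+s)/x$.

\subsection{Both families lie in $\cL$}
Let $Y$ be right-skewed with mean at most $0$. Then $Y+\sqrt t\,\xi$ is again a convex function of a standard normal vector. For the distribution function $F$ of any such variable, the inequality of \citet{Ehrhard83} states that $\Phi^{-1}\circ F$ is concave. So $h_t$ is concave. As in \citet{Kwapien94}, Jensen's inequality gives
\[
0=\ex[h_t(Y+\sqrt t\,\xi)]\le h_t(\ex[Y])\le h_t(0).
\]
Concavity and $h_t(0)\ge0$ imply that $h_t(x)/x$ is nonincreasing.

Next let $Y$ be long-tailed. By closure under shifts we may take its centre to be $0$. It suffices to show that, for each $s>0$, the function $F_t(x)-\Phi(x/s)$ never passes from negative to positive values on $x>0$. If $s^2\le t$, symmetry gives $F_t(x)\le\Phi(x/\sqrt t)\le\Phi(x/s)$. If $s^2=t+\sigma^2$ with $\sigma>0$, put $D_0(y)=P(Y\le y)-\Phi(y/\sigma)$. This function is odd almost everywhere. For some $y_0\in[0,\infty]$, it is nonnegative on $(0,y_0)$ and nonpositive on $(y_0,\infty)$. Now $F_t(x)-\Phi(x/s)=(D_0*\phi_t)(x)$ has the sign of
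\[
\int_0^\infty D_0(y)\,e^{-y^2/(2t)}\sinh(xy/t)\,dy .
\]
If $y_0$ is $0$ or $\infty$, this does not change sign. Otherwise, dividing by $\sinh(xy_0/t)$ makes it nonincreasing in $x$, because $\sinh(xy/t)/\sinh(xy_0/t)$ decreases in $x$ for $y<y_0$ and increases for $y>y_0$.

\subsection{Critical scaling limits are normal}
Let $\bar\cL$ be the closure of $\cL$ in the compact space of distributions on $[-\infty,\infty]$. Suppose that a member of $\bar\cL$ has $u(x_0,t_0)=1$ with $x_0>\sqrt{t_0}$. It puts mass on $\reals$, so its $h_t$ are finite. The monotonicity of $h_t(x)/x$, and with it \eqref{eq:L}, passes to the limit. Equality in \eqref{eq:L} means that $h_{t_0}(x_0)=1$ and $h_{t_0}'(x_0)=1/x_0$. Hence
\[
D(x,t)=F_t(x)-\Phi\Big(x\big/\sqrt{x_0^2+t-t_0}\Big)
\]
is an analytic solution of the heat equation for which $D(\cdot,t_0)$ has a zero of order at least two at $x_0$.

We now use Sturm's classical argument \citep[see][]{Angenent88}. Suppose that this order is a finite number $j\ge2$. Taylor's formula and $\partial_t=\frac12\partial_x^2$ show that $\varepsilon^{-j/2}D(x_0+\sqrt\varepsilon\,y,\,t_0-\varepsilon)$ converges to a nonzero multiple of $\He_j(y)$ as $\varepsilon\to0$. So $D(\cdot,t_0-\varepsilon)$ changes sign at least twice on $x>0$, contradicting the monotonicity of $h_t(x)/x$. Therefore $D(\cdot,t_0)\equiv0$, and the distribution is $N(0,x_0^2-t_0)$.

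By compactness, every scaling limit of mixtures over $\cL$ is a mixture over $\bar\cL$. If such a mixture has $u(x_0,t_0)=1$, then so does almost every component, and the mixture is this same normal distribution. Theorem~\ref{thm:main}(d) now proves Theorem~\ref{thm:class} for priors satisfying \eqref{eq:prior}.

\subsection{Priors with Cauchy tails}
The decay of $w$ entered the proof of Theorem~\ref{thm:main}(d) only through \eqref{eq:Mbound} and \eqref{eq:window}. If merely $(1+\delta)^2w(\delta)$ is bounded, then $M_1\le2$, and the proof of \eqref{eq:Mbound} works for $n\ge2$ with $3/2$ in place of $9/2$. With this change, \eqref{eq:box} holds for $m\ge2$ with the weight $v^{1/4}$ in place of $v^{7/4}$.

On blocks where $b/m$ is bounded, $v$ is bounded below on the box $B$. The weight is then immaterial, and \eqref{eq:block} follows as before. On the remaining blocks we may assume that $\bar v$ is below a small constant $v_0$. There we take $\Lambda=\infty$, and obtain \eqref{eq:block0} and \eqref{eq:block} from the following substitute for \eqref{eq:weighted}: for every mixture over $\cL$ and every $m\ge1$,
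\begin{equation}\label{eq:ray}
\int_0^\infty g\,u^m\,\frac{d\lambda}\lambda\le Cm^{-1/2}\qquad\text{for each fixed }v\le v_0 .
\end{equation}

To prove \eqref{eq:ray}, first let $P\in\cL$. Fix $v$, and regard $u$ and
\[
\tilde F=F_{vx^2}(x)=\ex\big[\Phi\big((1-\lambda Y)/\sqrt v\big)\big]
\]
as functions of $s=\log x$. We use three facts.
\begin{itemize}
\item $d\tilde F/ds=\phi(1)\ex[\lambda Y\ell_\theta(Y)]\ge\phi(1)u/2-o(1)$ uniformly as $v\to0$. So for small $v$, this derivative is at least $c$ wherever $u\ge1/4$.
\item $|du/ds|\le Cv^{-1/2}$, by the derivative bounds in the proof of Lemma~\ref{lem:thin}.
\item Only negative values of $Y$ can make $\tilde F$ decrease, and the total decrease is at most $1-\Phi(v^{-1/2})$.
\end{itemize}
To the right of any point where $u\ge1/2$, the function $\tilde F$ thus increases strictly until it has gained $c\sqrt v$. For $v\le v_0$, this is more than it can ever lose. So $\tilde F$ is injective on $\{u\ge1/2\}$, with derivative at least $c$. Substituting $\tilde F=\Phi(z)$ and using \eqref{eq:L}, we find
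\[
\int\max(u^m-2^{-m},0)\,ds\le C\int_0^\infty\Big(\frac{z\phi(z)}{\phi(1)}\Big)^m\phi(z)\,dz\le Cm^{-1/2}.
\]
The left side is convex in $P$, so the bound extends to mixtures. Splitting at $|\lambda Y|=2$ shows that $g\le4u+C$ is bounded, and $\int g\,ds\le C$ by \eqref{eq:g}. The integral in \eqref{eq:ray} is therefore at most $Cm^{-1/2}+C2^{-m}$. This establishes \eqref{eq:window}, hence \eqref{eq:strict}, and completes the proof of Theorem~\ref{thm:class}.\qed

\end{document}
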